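# A One-Subtraction Approach to Influence Maximization under Credit Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The credit distribution model of Goyal, Bonchi and Lakshmanan estimates the influence of a set of users from a log of past actions. Its central theorem is a product formula for the marginal gain of a new seed, originally derived through three lemmas on paths. In this paper, we obtain the formula by subtracting two instances of the recursion that defines the model. The proof needs no auxiliary lemma, path decomposition, random process or matrix inverse, and it holds for arbitrary real direct credits.

Under the model's usual assumption that the direct credits a user gives for an action are nonnegative and total at most one, the same subtraction shows that the spread is monotone and submodular. We also give a short variant of the original **NP**-hardness reduction, so that all three theorems of Goyal et al. are proved in full.

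## 1. INTRODUCTION

In viral marketing, a few users receive a product in the hope that many others will follow them. Kempe et al. [5] posed the choice of these users, or *seeds*, as the influence maximization problem. Goyal et al. [4] proposed to score a seed set directly from recorded behavior. In their *credit distribution* (CD) model, a user who performs an action credits the neighbors who performed it earlier, and those neighbors pass the credit further back.

Three theorems are proved in [4]. Maximizing the spread is **NP**-hard (Theorem 1), the spread is monotone and submodular (Theorem 2), and the marginal gain of a seed is given by a product formula (Theorem 3). We regard the last as the main theorem, since their algorithm is built on it.

Its proof first splits the credit of a set among its members, by induction on path length. It then tracks each share under the deletion of a node, uses acyclicity to reconcile the different subgraphs that arise, and reassembles the shares. Submodularity has a separate induction on path length. Yet the individual shares and the path lengths appear in neither statement. *Can both theorems be read off the definition of credit?*

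We show that they can. We keep the theorem numbers of [4], and our contributions are as follows.

- We write down the recursion obeyed by the change in credit when a seed is added. It is a constant multiple of the recursion that defines credit in the graph without the old seeds. This observation is the whole proof of Theorem 3 (Section 4.2).
- For nonnegative direct credits totaling at most one per user and action, we obtain Theorem 2 by inspecting the three lines of the same recursion (Section 4).
- For completeness, we condense the reduction behind Theorem 1, for both credit rules of [4] (Section 4), and recover the update rules of their algorithm (Section 4.3).

## 2. BACKGROUND

We abbreviate $S\cup\{x\}$ to $S+x$ and $V\setminus S$ to $V-S$. The *marginal gain* of $x$ under a set function $f$ is $f(S+x)-f(S)$. The function is *monotone* if all marginal gains are nonnegative, and *submodular* if none of them increases when $S$ is enlarged.

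The greedy algorithm starts from the empty set and adds, $k$ times, a new element of largest marginal gain. Nemhauser et al. [6] proved that if $f$ is monotone and submodular and $f(\emptyset)=0$, its output has value at least $(1-1/e)\max_{|S|=k}f(S)$. We use this only in Section 4.3. Theorem 1 uses the **NP**-completeness of Vertex Cover [2], which asks whether an undirected graph has a set of at most $k$ vertices meeting every edge. Theorems 2 and 3 use no outside result.

### 2.1 Other Related Work

Yu et al. [8] extend the CD model to repeated actions. They follow the path-length induction of [4] for submodularity, and rely on the results of [4] for the marginal gain.

Other routes come from the linear threshold model. Kempe et al. [5] prove its submodularity by showing it equivalent to reachability in a random graph. Venkatramanan and Kumar [7] give a proof through self-avoiding paths of a Markov chain. Chen et al. [1] show that on an acyclic graph the activation probabilities obey the recursion that appears below as Eq. (2). Theorem 2 therefore also follows from [1] and [5], by way of two equivalences between models.

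The closest work to our proof of Theorem 3 is that of Chen et al. [1] and Golnari et al. [3], and the idea of exploiting linearity should be credited to them. Chen et al. note that one activation probability is an affine function of another. They compute the slope in a backward pass, and multiply it by one minus the candidate's activation probability to obtain its gain. To deduce Theorem 3, one must still identify this slope with the credit of [4], which is defined by a forward recursion. Golnari et al. [3, Section 4.3] derive the analogous product for their heat conduction model from the superposition principle. They first solve that model using the fundamental matrix of an absorbing Markov chain, and their second factor is an absorption probability.

Our argument is superposition applied to the defining equations, which we never solve. This removes the probabilistic model, the solution formula and the need to identify a coefficient, and it leaves a recursion that also proves submodularity. The contribution is this shorter proof, not a new principle, and the saving over [1, 3] is smaller than the saving over [4].

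## 3. CREDIT DISTRIBUTION MODEL

All definitions in this section are those of [4], with the boundary cases made explicit.

**Data Model.** The input is a finite directed graph $G=(V,E)$ and a log over a finite set $\mathcal A$ of actions. Action $a$ is performed by the users in $V(a)\subseteq V$, once each, at times $t(u,a)$. The number of actions performed by $u$ is $\mathcal A_u$. The potential influencers of $u\in V(a)$ form the set

$$N_{\rm in}(u,a)=\{w\in V(a) : (w,u)\in E,\ t(w,a)<t(u,a)\}.$$

The edges $(w,u)$ with $w\in N_{\rm in}(u,a)$ make up the *propagation graph* of $a$.

**Direct Credit.** Each such edge carries a number $\gamma_{w,u}(a)$, independent of the seed set. The model requires

$$\gamma_{w,u}(a)\ge 0,\qquad \sum_{w\in N_{\rm in}(u,a)}\gamma_{w,u}(a)\le 1. \tag{1}$$

Two rules are proposed in [4]. The *equal rule* is $\gamma_{w,u}(a)=1/|N_{\rm in}(u,a)|$. The *time-aware rule* multiplies this by

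$$\mathit{infl}(u)\,\exp\bigl(-(t(u,a)-t(w,a))/\tau_{w,u}\bigr).$$

Here $\tau_{w,u}$ is the mean delay of the actions that propagate from $w$ to $u$, and $\mathit{infl}(u)$ is the fraction of $u$'s actions performed within time $\tau_{v,u}$ of some potential influencer $v$.

When the action is fixed we omit it, and $\sum_w$ ranges over $N_{\rm in}(u,a)$.

**Credit of a Set.** For $S\subseteq V$ and $u\in V(a)$, the total credit that $u$ gives to $S$ is

$$
\Gamma_{S,u}=
\begin{cases}
1 & \text{if } u\in S,\\
\sum_w \gamma_{w,u}\,\Gamma_{S,w} & \text{otherwise.}
\end{cases} \tag{2}
$$

The *spread* of $S$ is

$$\sigma_{cd}(S)=\sum_{a\in\mathcal A}\ \sum_{u\in V}\frac{\Gamma_{S,u}(a)}{\mathcal A_u}. \tag{3}$$

A user outside $V(a)$ gives zero credit for $a$, here and below. Users with no actions are omitted from all sums.

**Credit in a Subgraph.** The quantity $\Gamma^{V-S}_{x,u}$ is the credit that $u$ gives to the single user $x$ after $S$ is deleted from the propagation graph, with the direct credits left unchanged. Dropping a node from the sums is the same as assigning it the value zero. Thus, for $u\in V(a)$,

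$$
\Gamma^{V-S}_{x,u}=
\begin{cases}
0 & \text{if } u\in S,\\
1 & \text{if } u=x\notin S,\\
\sum_w \gamma_{w,u}\,\Gamma^{V-S}_{x,w} & \text{otherwise.}
\end{cases} \tag{4}
$$

If $x\in S$ or $x\notin V(a)$, the middle line never applies and all values are zero.

**Discussion.** The sums in (2) and (4) involve only users who acted before $u$, so a recursion of this form determines its values uniquely, in chronological order. The inductions below follow this order. They need no separate base case, since the earliest users have empty sums.

## 4. INFLUENCE MAXIMIZATION

PROBLEM 1. *Given $G$, an action log and an integer $k\le|V|$, maximize $\sigma_{cd}(S)$ over the sets $S$ of $k$ users.*

THEOREM 1. *Problem 1 is **NP**-hard, under both the equal rule and the time-aware rule.*

PROOF. We adapt the reduction in [4], using one action per vertex in place of two per edge. Let $(H,k)$ be a Vertex Cover instance with vertex set $V$ and neighborhoods $N(u)$. We may assume that no vertex is isolated and that $k\le n=|V|$. Let $G$ contain both orientations of every edge of $H$. For each $u$, create an action $a_u$ that $u$ performs at time 1 and everyone else performs at time 0.

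Every user performs $n$ actions. The propagation graph of $a_u$ has just the edges from $N(u)$ to $u$, each with direct credit $\alpha/|N(u)|$. The equal rule gives $\alpha=1$. The time-aware rule gives $\alpha=1/(en)$, as $\tau_{w,u}=1$ and $\mathit{infl}(u)=1/n$. A seed contributes 1 to (3), and a non-seed $u$ gives credit only for $a_u$. Hence, for $|S|=k$,

$$\sigma_{cd}(S)=k+\frac{\alpha}{n}\sum_{u\notin S}\frac{|N(u)\cap S|}{|N(u)|}.$$

Each of the $n-k$ summands is at most 1, and all of them equal 1 exactly when $S$ is a vertex cover. So we can decide the instance by checking whether an optimal seed set covers $H$. □

We now perform the subtraction on which the other two theorems rest. Fix an action $a$ and a user $x\in V$, and put $\Delta_u(S)=\Gamma_{S+x,u}-\Gamma_{S,u}$. Subtracting Eq. (2) for $S$ from Eq. (2) for $S+x$ gives, for $u\in V(a)$,

$$
\Delta_u(S)=
\begin{cases}
0 & \text{if } u\in S,\\
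1-\Gamma_{S,x} & \text{if } u=x\notin S,\\
\sum_w \gamma_{w,u}\,\Delta_w(S) & \text{otherwise.}
\end{cases} \tag{5}
$$

The three lines correspond to $u$ lying in both, one, or neither of the two seed sets.

THEOREM 2. *If the direct credits satisfy (1), then $\sigma_{cd}$ is monotone and submodular.*

PROOF. By (3), it is enough to show $0\le\Delta_u(T)\le\Delta_u(S)$ for $S\subseteq T$ and $u\in V(a)$.

By (1), recursion (2) never produces a value above 1. So the middle line of (5) is nonnegative, and (5) never produces a negative value. As this holds for every seed set and every $x$, credits are monotone in the seed set.

We prove $\Delta_u(T)\le\Delta_u(S)$ in chronological order. If $u\in T$, the left side is 0. Otherwise the same line of (5) applies to $S$ and $T$. For the middle line, $1-\Gamma_{T,x}\le1-\Gamma_{S,x}$ by monotonicity. For the last line, the inequality holds term by term, by induction. □

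### 4.1 The Marginal Gain Formula

We come to the main theorem, which does not need assumption (1).

THEOREM 3. *For arbitrary real direct credits, every $S\subseteq V$ and every $x\in V$,*

$$\sigma_{cd}(S+x)-\sigma_{cd}(S)=\sum_{a\in\mathcal A}\Bigl(\bigl(1-\Gamma_{S,x}(a)\bigr)\sum_{u\in V}\frac{\Gamma^{V-S}_{x,u}(a)}{\mathcal A_u}\Bigr).$$

For an illustration, take a single action performed by $p,s,x,y,z$ in this order. Let the edges be $p\to x$, $s\to x$, $x\to y$, $x\to z$ and $y\to z$. With the equal rule and $S=\{s,y\}$, the recursions give the following values.

| $u$ | $p$ | $s$ | $x$ | $y$ | $z$ |
|---|---|---|---|---|---|
| $\Gamma_{S,u}$ | 0 | 1 | 1/2 | 1 | 3/4 |
| $\Gamma_{S+x,u}$ | 0 | 1 | 1 | 1 | 1 |
| $\Delta_u(S)$ | 0 | 0 | 1/2 | 0 | 1/4 |
| $\Gamma^{V-S}_{x,u}$ | 0 | 0 | 1 | 0 | 1/2 |

The third row is the fourth multiplied by $1-\Gamma_{S,x}=1/2$.

### 4.2 Proof of Theorem 3

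Fix an action. Multiplying recursion (4) by the constant $1-\Gamma_{S,x}$ turns it into recursion (5). Since that recursion determines its values,

$$\Gamma_{S+x,u}-\Gamma_{S,u}=(1-\Gamma_{S,x})\,\Gamma^{V-S}_{x,u} \tag{6}$$

for all $u\in V(a)$. For other users both sides are zero. Divide by $\mathcal A_u$ and sum over users and actions. □

### 4.3 Algorithms

Eq. (2) gives $\sigma_{cd}(\emptyset)=0$. Under assumption (1), Theorem 2 and [6] therefore show that the greedy algorithm, run with exact credits, is a $(1-1/e)$-approximation for Problem 1.

The implementation in [4] stores the values $\Gamma_{S,u}$ and $\Gamma^{V-S}_{v,u}$, and updates them when a user $x\notin S$ becomes a seed. The first update rule, their Lemma 3, is Eq. (6). The second, their Lemma 2, is

$$\Gamma^{V-S}_{v,u}-\Gamma^{V-(S+x)}_{v,u}=\Gamma^{V-S}_{v,x}\;\Gamma^{V-S}_{x,u}. \tag{7}$$

We did not need this rule above, but it has the same proof. Call the left side $D_u$. By (4), it is zero on $S$ and equals $\Gamma^{V-S}_{v,x}$ at $u=x$. At every other $u\in V(a)$ it satisfies $D_u=\sum_w\gamma_{w,u}D_w$. This includes $u=v$, where both sides vanish because users earlier than $v$ give no credit to $v$. So $D$ obeys recursion (4) multiplied by $\Gamma^{V-S}_{v,x}$, which proves (7).

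## 5. CONCLUSIONS AND DISCUSSION

The marginal gain formula and the submodularity of the CD model both come from Eq. (5). Comparing it with the definition of credit in a subgraph gives the formula. Comparing its lines for two nested seed sets gives submodularity. The decomposition of a set's credit among its members, Lemma 1 of [4], is not needed for the theorems or for the update rules.

The proof also shows where each assumption enters. The formula uses only linearity and chronological order, while the inequalities use (1) as well. The bound on total direct credit in (1) cannot simply be dropped: for one action with a single edge $v\to u$ of credit 2, we have $\sigma_{cd}(\{v\})=3$ but $\sigma_{cd}(\{v,u\})=2$.
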